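\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\bigO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\mach}{\mathbf{u}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dC}{\mathtt{dC}}
\newcommand{\VS}{\mathtt{VS}}
\newcommand{\Fold}{\mathtt{Fold}}

\title{Curbing the Cost of de Casteljau:\\
Local First-Order Round-off Laws and a Linear-Time Match}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The quadratic cost of the de Casteljau algorithm is commonly
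accepted on the grounds of accuracy. We determine the error that the algorithm
actually commits under binary rounding to nearest, ties to even, without
assuming that rounding errors are random. In the limit of high precision, and
counting the rounding of the data, we find its largest error and its root mean
square error over small neighborhoods of any input. For arguments bounded away
from \(0\) and \(1\), the estimates are sharp up to factors independent of the
polynomial and its degree \(n\). We do the same for the linear-time VS
algorithm. In this sense, VS never has the larger worst-case error, while in
root mean square either method can win by a power of \(n\). We then give an
algorithm with \(9n + \bigO{\log n}\) ordinary operations which, in the same
sense, is never worse than either method in either measure.
\end{abstract}

\tableofcontents

\section{Introduction}

A polynomial of degree \(n\) in Bernstein form can be evaluated with about
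\(3n^2/2\) operations by the de Casteljau algorithm (\(\dC\)), or with
\(\bigO{n}\) operations by the VS algorithm (\cite{SV86}). With unit round-off
\(\mach\), both obey an a priori bound of the form (\cite{MP99, DP09})
\begin{equation}\label{a-priori}
\frac{|p(s) - \mathtt{result}|}{|p(s)|} \leq \cond(p, s) \times \bigO{n\mach}.
\end{equation}
Since this does not separate the methods, they have been compared by
experiment. Delgado and Pe\~na (\cite{DP15}) favored the de Casteljau
algorithm, which did far better on \((s - 1/2)^{20}\). Hermes (\cite{Her18})
found the reason. On the family \(b_0[(1 - s) - 2^t s]^n\), the rounding errors
within each level are scaled copies of one another, and to first order
\(\cond(p, s)\) can be replaced by its \(n\)th root. He argued that such tests
are unrepresentative and that VS should not be dismissed because of them.

This leaves a basic question open: on ordinary inputs, does the quadratic cost
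buy any accuracy? An answer requires \emph{lower} bounds on the error that is
really committed. Hermes's family shows that these cannot be read off from the
usual \((1 + \delta)\) model.

We answer the question near every input. For an algorithm \(A\), let \(W_A\) be
the largest error and \(R_A\) the root mean square error over a small
neighborhood of the input, in units of \(\mach\), as \(\mach \to 0\).
Theorems~\ref{thm:dc} and~\ref{thm:vs} determine both quantities for both
methods, up to constant factors. They imply
\begin{equation}\label{intro-vs}
W_{\VS} \lesssim W_{\dC},
\end{equation}
which confirms Hermes's view for worst-case error. For root mean square error
the corresponding inequality is false, and so is its reverse. However, the
formulas lead to a linear-time \emph{folding algorithm} with
\begin{equation}\label{intro-fold}
W_{\Fold} \lesssim \min(W_{\dC}, W_{\VS}), \qquad
R_{\Fold} \lesssim \min(R_{\dC}, R_{\VS}).
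\end{equation}
These inequalities hold for every degree \(n \geq 2\), every polynomial and
every \(s \in [\eta, 1 - \eta]\), with constants that depend only on
\(\eta > 0\).

As an illustration, take coefficients with \(1 \leq b_j \leq 2\) and
\(|b_{j + 1} - b_j| \leq 1/n\), and fix \(s \in (1/2, 1)\). The orders of growth
are:
\begin{center}
\begin{tabular}{l|ccc}
 & operations & \(W\) & \(R\) \\ \hline
de Casteljau & \(n^2\) & \(n\) & \(n^{1/4}\) \\
VS & \(n\) & \(n\) & \(n\) \\
folding & \(n\) & at most \(\log n\) & at most \(\sqrt{\log n}\)
\end{tabular}
\end{center}

Three features of the setting matter. The results are first order: the
precision grows with the degree held fixed. They describe neighborhoods, so
they allow individual inputs, such as Hermes's, to do much better. Finally, the
data are real numbers, and the effect of rounding them is counted for every
method. We use this in the second part of~\eqref{intro-fold}, where some of the
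error of folding is charged to the rounding of \(s\).

Our upper bounds on \(W_{\dC}\) and \(W_{\VS}\) are essentially the classical
running error bounds (\cite{MP99, DP09, Hig02}). Other linear-time methods are
studied in \cite{WC18, FRH24, VH26} through upper bounds and experiments.
Compensated VS (\cite{DP16}) gains accuracy by simulating a higher precision,
which none of the three methods here does. The exponent \(1/4\) appears in Croci
and Giles's upper bound for the heat equation under \emph{stochastic} rounding
(\cite{CG22}). Probabilistic analyses such as \cite{HM19} assume that rounding
errors are independent. The idea of deriving their distribution in a limit of
high precision goes back at least to Voevodin (\cite{Voe67}; see also
\cite{DV98}). For the de Casteljau algorithm independence fails even in that
limit, and the main work is to show that the resulting cancellation is limited.
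We know of no earlier two-sided estimates of this kind, and of no earlier
guarantee like~\eqref{intro-fold}.

Section~\ref{sec:notation} sets up the error measures and the tools used to
compute them. Section~\ref{sec:sharp} gives the two-sided bounds, and
Section~\ref{sec:fold} proves~\eqref{intro-vs} and~\eqref{intro-fold}.
Section~\ref{sec:implications} returns to examples and multiple roots.

\section{Basic notation and results}\label{sec:notation}

\subsection{Floating Point and Error Measures}

We use binary arithmetic with \(P\)-bit significands, rounding to nearest with
ties to even, and no overflow or underflow. Thus \(\mach = 2^{-P}\). Rounded
operations are written \(\oplus, \ominus, \otimes, \oslash\), and computed values
carry a hat. We take \(P\) large enough that the binomial coefficients are
exact.

For \(y \neq 0\), let \(g(y)\) be the power of two with
\(|y| < g(y) \leq 2|y|\). The floating point numbers around \(y\) have spacing
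\(g(y)\mach\). Let \([Y]_g\) be the multiple of \(g\) nearest to \(Y\), with ties
going to the even multiple, and put \(\psi_g(Y) = [Y]_g - Y\). The function
\(\psi_g\) is odd and has period \(2g\). Away from ties it has period \(g\).

An input is a point \(x = (b, s) \in \mathbf{R}^{n + 1} \times (0, 1)\), where
\(n \geq 2\). It represents
\begin{equation}
p(s) = \sum_{j = 0}^n b_j B_{j, n}(s), \qquad
B_{j, n}(s) = \binom{n}{j} r^{n - j} s^j, \qquad r = 1 - s.
\end{equation}
We abbreviate \(p(s)\) and \(p'(s)\) to \(p\) and \(p'\). Put
\(e_A(x) = \left[A(\fl(b), \fl(s)) - p(s)\right]/\mach\). If \(Q_\rho\) is the
cube of side \(\rho\) centered at \(x\), define
\begin{equation}
W_A = \limsup_{\rho \to 0} \limsup_{P \to \infty} \sup_{Q_\rho} |e_A|, \qquad
R_A = \limsup_{\rho \to 0} \limsup_{P \to \infty}
  \left(\frac{1}{|Q_\rho|} \int_{Q_\rho} e_A^2\right)^{1/2}.
\end{equation}
Our proofs give the same estimates for the lower limits. Throughout,
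\(s \in [\eta, 1 - \eta]\), and the constants in \(\lesssim\), \(\gtrsim\) and
\(\asymp\) depend \textbf{only on \(\eta\)}.

We regard an algorithm as a list of \emph{nodes} (VS has one list for each of
its two branches). A node rounds either a coordinate of \(x\) or the result of
an operation on earlier nodes and integer constants. Exact scalings by
\(2^{\pm 1}\) are treated as part of a product or quotient. A node is
\emph{linear} if it is a sum, a difference or an integer multiple. All other
nodes, including the inputs, are \emph{nonlinear}.

Let \(f_v(x)\) be the value of node \(v\) in exact arithmetic, and let
\(g_v = g(f_v)\). Let \(a_v(x)\) be the derivative of the output with respect to
a perturbation added at \(v\). We call \(\omega_v = a_v f_v\) the \emph{weight} of
\(v\). If the rounding at \(v\) adds \(\mach\eps_v\), Taylor expansion gives
\begin{equation}\label{first-order}
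e_A = \sum_v a_v \eps_v + \bigO{\mach}, \qquad
|e_A| \leq \sum_v |\omega_v| + \bigO{\mach}.
\end{equation}
For fixed \(n\) this is uniform on compact sets of inputs, since all our
divisors are bounded away from zero there. Upper bounds on \(W_A\) therefore
follow by adding up weights.

\subsection{Round-off in High Precision}

Call a set \(T\) of nodes \emph{closed} if it contains every node used as an
operand by one of its members. A node \(v\) whose operand nodes lie in a closed
set \(T\) is \emph{fresh over \(T\)} if \(f_v\) is not a rational linear
combination of \(1\) and the functions \(f_i\), \(i \in T\).

In the next theorem, \(Y_v\) and \(Z_v\) describe the trailing digits of node
\(v\), in units of \(\mach\), before and after rounding. The only source of
randomness is the choice of the input within a small cube.

\begin{theorem}\label{thm:limit}
Consider any of the three algorithms in this paper. For almost every \(x\)
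there are a power of two \(H \geq 2\max_v g_v\) and random variables
\(Y_v \in \mathbf{R}/H\mathbf{Z}\), \(\eps_v \in [-g_v/2, g_v/2]\) and
\(Z_v = Y_v + \eps_v \in g_v\mathbf{Z}/H\mathbf{Z}\) with these properties.
\begin{enumerate}
\item[(a)] If \(v\) is linear, \(Y_v\) is the corresponding combination of the
  \(Z_i\) of its operands, with additive constants dropped. If \(v\) is linear
  or \(Y_v\) is not a tie, then \(\eps_v = \psi_{g_v}(Y_v)\).
\item[(b)] If \(v\) is fresh over \(T\), then \(Y_v\) is uniform and independent
  of the variables of \(T\).
\item[(c)] If \(v\) and \(v'\) multiply the same node \(i\) by \(\widehat{s}\) and
  by \(\widehat{r} = 1 \ominus \widehat{s}\), then
  \(Y_v + Y_{v'} = Z_i + f_i \eps_r\), where \(\eps_r\) belongs to the node
  \(\widehat{r}\).
\item[(d)] Put \(\Err = \Err_x = \sum_v a_v \eps_v\). For every closed cube
  \(Q\) of inputs,
  \[
  \lim_{P \to \infty} \int_Q e_A^2 = \int_Q \E\,\Err_x^2 \, dx, \qquad
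  \liminf_{P \to \infty} \sup_Q |e_A| \geq
    \operatorname*{ess\,sup}_{x \in Q} \|\Err_x\|_{L^\infty}.
  \]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:tree}
Let \(T\) be closed. Suppose that \(1\) and the functions \(f_v\) of the
nonlinear nodes of \(T\) are linearly independent over \(\mathbf{Q}\), and that
no node is used more than once by the linear nodes of \(T\). Then
\(\Err_T = \sum_{v \in T} a_v \eps_v\) satisfies
\begin{equation}
\frac{1}{12} \sum_{\text{nonlinear}} \omega_v^2 \leq \E\,\Err_T^2 \leq
  \sum_{v \in T} \omega_v^2, \qquad
\|\Err_T\|_{L^\infty} \geq \frac{1}{2} \sum_{\text{nonlinear}} |\omega_v|.
\end{equation}
\end{theorem}

Both theorems are proved in Appendix~\ref{sec:details}. All the expressions
that we compare with \(W_A\) and \(R_A\) are continuous in \(x\), apart from one
jump at \(s = 1/2\). By (d), it will be enough to estimate \(\Err\) for almost
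every \(x\).

\subsection{Bernstein Weights and the de Casteljau Algorithm}

\begin{algorithm}[H]
\caption{\textit{The de Casteljau algorithm.}}
\begin{algorithmic}
\Function{\(\dC\)}{$\widehat{b}, \widehat{s}$}
  \State \(\widehat{r} = 1 \ominus \widehat{s}\), \quad
    \(\widehat{b}^{(n)} = \widehat{b}\)
  \For{\(k = n, \ldots, 1\) and \(j = 0, \ldots, k - 1\)}
    \State \(\widehat{b}_j^{(k - 1)} =
      \big(\widehat{r} \otimes \widehat{b}_j^{(k)}\big) \oplus
      \big(\widehat{s} \otimes \widehat{b}_{j + 1}^{(k)}\big)\)
  \EndFor
  \State \Return \(\widehat{b}_0^{(0)}\)
\EndFunction
\end{algorithmic}
\end{algorithm}

The entry \(b_j^{(k)}\) has weight \(w_j^{(k)} = b_j^{(k)} B_{j, k}(s)\), and
the weights in each level sum to \(p\). The two products that form
\(b_j^{(k - 1)}\) have weights
\begin{equation}\label{flows}
F_j^{(k)} = \frac{k - j}{k} w_j^{(k)}, \qquad
G_j^{(k)} = \frac{j + 1}{k} w_{j + 1}^{(k)}, \qquad
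\text{so that} \quad w_j^{(k - 1)} = F_j^{(k)} + G_j^{(k)}.
\end{equation}
Write \(w = w^{(n)}\) and \(\widetilde{p} = \|w\|_1\), so that
\(\cond(p, s) = \widetilde{p}/|p|\). The errors will be governed by
\begin{equation}
\Lambda_q = \Big(\sum_{k = 0}^n \|w^{(k)}\|_q^q\Big)^{1/q} \quad (q = 1, 2),
\qquad S_j = \sum_{i = j}^n w_i \quad (0 \leq j \leq n).
\end{equation}
Differentiating the basis functions gives
\begin{equation}\label{moment}
\sum_{j = 1}^n S_j = \sum_{j = 0}^n j w_j = nsp + rsp'.
\end{equation}
By~\eqref{flows}, passing from level \(k\) to level \(k - 1\) subtracts
\((j/k) w_j^{(k)}\) from the sum of the weights with index at least \(j\). Hence
\(S_j = \sum_{k = j}^n (j/k) w_j^{(k)}\) for \(j \geq 1\). Also
\(S_0 = w_0^{(0)}\) and \(|p| \leq \|w^{(k)}\|_1\). With~\eqref{moment}, this
yields
\begin{equation}\label{cut}
\|S\|_1 \leq \Lambda_1, \qquad n|p| \leq \Lambda_1, \qquad
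|p'| \lesssim \|S\|_1 + n|p|.
\end{equation}

Let \(q_0, \ldots, q_n\) be the orthonormal polynomials for counting measure on
\(\{0, \ldots, n\}\). Their compatibility with degree elevation is well known
(compare \cite{LPR99}). It lets us diagonalize \(\Lambda_2\).

\begin{theorem}\label{thm:spectral}
We have \(\Lambda_2^2 = \sum_{d = 0}^n K_d \langle w, q_d\rangle^2\), where
\begin{equation}\label{eigen}
\frac{d^2}{n^2} \leq \frac{1}{K_d} \leq \frac{4}{n} + \frac{16d^2}{n^2}.
\end{equation}
Moreover, every \(y \in \mathbf{R}^{n + 1}\), with differences
\(\Delta y_j = y_{j + 1} - y_j\), satisfies
\begin{equation}\label{dual}
\sum_d \frac{d^2}{n^2} \langle y, q_d\rangle^2 \leq \|\Delta y\|_2^2, \qquad
\langle w, y\rangle^2 \leq
  \Lambda_2^2 \left(\frac{4}{n} \|y\|_2^2 + 16 \|\Delta y\|_2^2\right).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{sec:details}.

\section{Sharp Bounds}\label{sec:sharp}

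The de Casteljau algorithm multiplies each interior entry by both
\(\widehat{r}\) and \(\widehat{s}\). If \(s > 1/2\), the two unrounded products
add up to a floating point number. If they also have the same exponent, their
rounding errors are exactly opposite, barring a tie. These errors reach the
output with factors \(B_{j, k - 1}(s)\) and \(B_{j - 1, k - 1}(s)\), which nearly
agree when \(j \approx ks\). So they nearly cancel just where the basis functions
are largest. In that region our lower bound comes instead from the ties in the
additions.

\begin{theorem}\label{thm:dc}
For every \(n \geq 2\), \(b \in \mathbf{R}^{n + 1}\) and
\(s \in [\eta, 1 - \eta]\),
\begin{equation}
W_{\dC} \asymp \Lambda_1, \qquad
R_{\dC} \asymp \begin{cases}
\Lambda_2 + |p'| & \text{when } s > 1/2, \\
\Lambda_2 + |p'| + n|p| & \text{when } s \leq 1/2.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
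The nodes \(\widehat{s}\) and \(\widehat{r}\) have weights \(sp'\) and
\(r(np - sp')\). The absolute weights of the other nodes total at most
\(2\Lambda_1\). So \(W_{\dC} \lesssim \Lambda_1\) by~\eqref{first-order}
and~\eqref{cut}. For the other bounds we study \(\Err\), with \(s \neq 1/2\). The
case \(s = 1/2\) follows because half of each cube \(Q_\rho\) then lies on each
side.

\medskip\noindent\textit{Step 1: the contribution of each level.}
Write \(\Err = M_{n + 1} + M_n + \cdots + M_1\), where
\begin{equation}
M_{n + 1} = \sum_j B_{j, n}(s) \eps_{b_j} + p'\eps_s + (np - sp')\eps_r
\end{equation}
and \(M_k\), for \(k \leq n\), collects the errors made in passing from level
\(k\) to level \(k - 1\). The inputs are fresh, so their errors are uniform and
independent of one another and of \(Z_s\). The error
\(\eps_r = \psi_{g(r)}(-Z_s)\) has mean zero. It vanishes if \(s > 1/2\), and has
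modulus \(1/2\) with probability \(g(s) > s\) if \(s < 1/2\). Thus
\begin{equation}\label{data}
\E M_{n + 1}^2 \asymp \|w\|_2^2 + |p'|^2 + \mathbf{1}_{s < 1/2}\, n^2 p^2,
\qquad \operatorname{ess\,sup} M_{n + 1} \geq \tfrac{1}{2} \|w\|_1.
\end{equation}

For convenience, let every entry of each level \(k \geq 1\) be multiplied by
both \(\widehat{r}\) and \(\widehat{s}\); the two unused products have weight
zero. Fix \(k\) and condition on all nodes up to and including the entries of
level \(k\). Until the end of Step 2, expectations are conditional, we omit the
superscript \((k)\) on \(w, F, G\), and we put \(t_j = j/k\).

The polynomial \(s b_j^{(k)}\) has degree \(n - k + 1\) in \(s\), with leading
coefficient \(\Delta^{n - k} b_j\). These \(k + 1\) linear forms are independent,
and earlier nodes that involve \(b\) have smaller degree. So the products by
\(\widehat{s}\) are successively fresh, and their variables \(Y_v\), which we
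call \(y_0, \ldots, y_k\), are independent and uniform. By
Theorem~\ref{thm:limit}(c), the products by \(\widehat{r}\) have variables
\(z_j - y_j\), where each \(z_j\) is fixed by the conditioning. With
\[
\alpha_j = g\big(s b_j^{(k)}\big), \quad
\beta_j = g\big(r b_j^{(k)}\big), \quad
h_j = g\big(b_j^{(k - 1)}\big), \quad
U_j = [z_j - y_j]_{\beta_j} + [y_{j + 1}]_{\alpha_{j + 1}},
\]
we have
\begin{equation}\label{level}
M_k = \sum_{j = 0}^{k - 1} B_{j, k - 1}(s) \left[\psi_{\beta_j}(z_j - y_j) +
  \psi_{\alpha_{j + 1}}(y_{j + 1}) + \psi_{h_j}(U_j)\right].
\end{equation}
The variable \(U_j\) is uniform on the multiples of
\(m_j = \min(\beta_j, \alpha_{j + 1})\), modulo \(H\). Since \(\psi\) is odd,
every term in~\eqref{level} has mean zero. Hence \(M_{n + 1}, \ldots, M_1\) are
martingale differences. The \(j\)th summand depends only on
\((y_j, y_{j + 1})\) and has modulus at most \(2(|F_j| + |G_j|)\), so
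\begin{equation}\label{level-upper}
\E M_k^2 \leq 24 \sum_j (F_j^2 + G_j^2) \leq 24 \|w^{(k)}\|_2^2.
\end{equation}

\medskip\noindent\textit{Step 2: two families of test functions.}
For \(0 \leq j \leq k\), let \(\mu_j = \min(\alpha_j, \beta_j)\) and
\(\chi_j = \cos(2\pi y_j/\mu_j + c_j)\), with a phase \(c_j\) to be chosen. As a
function of \(y_j\), each addition error in~\eqref{level} is constant on
intervals whose lengths are multiples of \(\mu_j\). Its product with \(\chi_j\)
therefore integrates to zero in \(y_j\).

If \(g\) is a multiple of \(\mu_j\), the Fourier coefficient of \(\psi_g\) at
frequency \(1/\mu_j\) has modulus \(\mu_j/(2\pi)\). Apply this to the two
product errors that involve \(y_j\). For a suitable phase,
\begin{equation}\label{chi}
\E M_k \chi_j \geq \frac{\mu_j}{2\pi}
  \left|B_{j, k - 1}(s) - B_{j - 1, k - 1}(s)\right|
= \frac{\mu_j}{2\pi} B_{j, k}(s) \frac{|s - t_j|}{rs}
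\geq \frac{1}{2\pi} |s - t_j| |w_j|.
\end{equation}
(Basis functions with an index out of range are zero.)

Next let \(J\) be the set of \(j\) with \(F_j G_j > 0\). For \(j \in J\) the
addition has no cancellation, so \(h_j \geq \max(\beta_j, \alpha_{j + 1})\) and
\(h_j \geq 2m_j\). Put
\begin{equation}
\zeta_j = \frac{\psi_{h_j}(U_j) - \psi_{h_j}(U_j + h_j)}{h_j}.
\end{equation}
This is zero unless the addition is a tie, which has probability
\(m_j/h_j\). At a tie it is the sign of the rounding error. Shifting either
\(y_j\) or \(y_{j + 1}\) by \(h_j\) shifts \(U_j\) by \(\pm h_j\) and reverses the
sign of \(\zeta_j\). So \(\zeta_j\) integrates to zero in \emph{each} of its two
variables. It is therefore orthogonal to all the other test functions, and to
every term of~\eqref{level} except \(\psi_{h_j}(U_j)\). This gives
\(\E M_k \zeta_j = B_{j, k - 1}(s) m_j/2\) and \(\E \zeta_j^2 = m_j/h_j\). Writing
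\(\nu_j = \nu_j^{(k)} = \min(|F_j|, |G_j|)\), we obtain
\begin{equation}\label{zeta}
\E M_k \zeta_j \geq \frac{\nu_j}{2}, \qquad
\frac{(\E M_k \zeta_j)^2}{\E \zeta_j^2}
  = \frac{B_{j, k - 1}(s)^2 m_j h_j}{4} \geq \frac{F_j G_j}{4}.
\end{equation}
The \(\chi_j\) are also mutually orthogonal, so Bessel's inequality gives
\begin{equation}\label{level-two}
\E M_k^2 \gtrsim \sum_{j = 0}^k (s - t_j)^2 w_j^2 + \sum_{j \in J} F_j G_j.
\end{equation}

To bound the supremum we use the Riesz products \(\prod_j (1 + \chi_j)\) and
\(\prod_{j \in J} (1 + \zeta_j)\). Both are nonnegative with mean one. A product
of two or more distinct \(\chi_j\) is orthogonal to each product error, which
involves just one variable, and to each addition error, as shown above. In a
product \(\zeta_{i} \cdots \zeta_{j}\) with increasing indices and \(i < j\), the
variables \(y_i\) and \(y_{j + 1}\) each occur in just one factor. Every term
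of~\eqref{level} omits one of them, so this product is orthogonal to \(M_k\)
too. Thus the averages of \(M_k\) against the two Riesz products are
\(\sum \E M_k \chi_j\) and \(\sum \E M_k \zeta_j\). For almost every past, then,
\begin{equation}\label{level-one}
\operatorname{ess\,sup} M_k \gtrsim
  \sum_{j = 0}^k |s - t_j| |w_j| + \sum_{j \in J} \nu_j.
\end{equation}

\medskip\noindent\textit{Step 3: the root mean square error.}
Squaring~\eqref{flows} and summing over \(j\) gives
\begin{equation}
\sum_j t_j (1 - t_j) \big(w_j^{(k)}\big)^2 =
\tfrac{1}{2}\left(\|w^{(k)}\|_2^2 - \|w^{(k - 1)}\|_2^2\right) +
  \sum_j F_j^{(k)} G_j^{(k)}.
\end{equation}
For \(0 \leq t \leq 1\) we have
\((s - t)^2 + t(1 - t) = (1 - t)s^2 + tr^2 \geq \min(r, s)^2\). Combine these
facts with~\eqref{level-two} and sum over \(k\). The differences of norms
telescope, leaving
\begin{equation}
\sum_{k = 1}^n \|w^{(k)}\|_2^2 \lesssim
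  \|w^{(n)}\|_2^2 + \sum_{k = 1}^n \E M_k^2.
\end{equation}
The missing term \(k = 0\) is \(p^2 \leq 2\|w^{(1)}\|_2^2\). Since
\(\E\,\Err^2 = \sum_{k = 1}^{n + 1} \E M_k^2\), the law for \(R_{\dC}\) now
follows from~\eqref{data} and~\eqref{level-upper}.

\medskip\noindent\textit{Step 4: the largest error.}
The right side of~\eqref{level-one} does not depend on the past, so these bounds
can be added over \(k\), together with the one in~\eqref{data}. The additions
outside \(J\) satisfy
\[
2\sum_{j \notin J} \nu_j^{(k)} = \|w^{(k)}\|_1 - \|w^{(k - 1)}\|_1,
\]
which telescopes to at most \(\|w^{(n)}\|_1\). Therefore
\begin{equation}\label{sup-lower}
\|\Err\|_{L^\infty} \gtrsim \sum_{k \geq 1} \sum_j |s - j/k| \big|w_j^{(k)}\big|
  + \sum_{k \geq 1} \sum_j \nu_j^{(k)}.
\end{equation}
Now let \(0 < j < k\) and \(t = j/k\). By~\eqref{flows},
\begin{gather*}
\big|w_{j - 1}^{(k - 1)}\big| \geq t\big|w_j^{(k)}\big| - \nu_{j - 1}^{(k)},
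\qquad
\big|w_j^{(k - 1)}\big| \geq (1 - t)\big|w_j^{(k)}\big| - \nu_j^{(k)}, \\
\nu_{j - 1}^{(k - 1)} \geq \min\left((1 - t)\big|w_{j - 1}^{(k - 1)}\big|,\;
  t\big|w_j^{(k - 1)}\big|\right).
\end{gather*}
It follows that
\begin{equation}
t(1 - t)\big|w_j^{(k)}\big| \leq
  \nu_{j - 1}^{(k)} + \nu_j^{(k)} + \nu_{j - 1}^{(k - 1)}.
\end{equation}
For \(j = 0\) or \(j = k\) the left side is zero. Since
\(|s - t| + t(1 - t) \geq rs\) and \(|p| \leq \|w^{(1)}\|_1\), the right side
of~\eqref{sup-lower} is \(\gtrsim \Lambda_1\).
\end{proof}

The corresponding laws for VS involve the partial sums \(S_j\).

\begin{theorem}\label{thm:vs}
For every \(n \geq 2\), \(b \in \mathbf{R}^{n + 1}\) and
\(s \in [\eta, 1 - \eta]\),
\begin{equation}
W_{\VS} \asymp \|S\|_1 + n|p|, \qquad R_{\VS} \asymp \|S\|_2 + |p'| + n|p|.
\end{equation}
\end{theorem}

The algorithm and the proof are given in Appendix~\ref{sec:vs}.

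\section{Folding Algorithm}\label{sec:fold}

With \(\sigma = s/r\), we can write \(p\) as a rational B\'ezier function with
unit weights:
\begin{equation}
p(s) = \frac{\sum_j \binom{n}{j} b_j \sigma^j}{\sum_j \binom{n}{j} \sigma^j}.
\end{equation}
As in Estrin's scheme (\cite{Est60}), we repeatedly halve the degree of each
sum and square its argument. Estrin merges each odd term with its left
neighbor. We share it equally between \emph{both} neighbors, which is the full
weighting restriction of multigrid (\cite{BHM00}). This smooths the weights, as
the de Casteljau recurrence does, but in only
\(L = \lfloor \log_2 n\rfloor + 1\) rounds.

\begin{algorithm}[H]
\caption{\textit{The folding algorithm. Terms with an index outside
  \(0, \ldots, m\) are omitted.}}
\begin{algorithmic}
\Function{\(\Fold\)}{$\widehat{b}, \widehat{s}$}
  \State \(\widehat{r} = 1 \ominus \widehat{s}\), \quad
    \(\tau_0 = \widehat{s} \oslash \widehat{r}\), \quad
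    \(\tau_\ell = \tau_{\ell - 1} \otimes \tau_{\ell - 1}\) for
    \(0 < \ell < L\)
  \State \Return
    \(\mathtt{Reduce}\big(\big(\binom{n}{j} \otimes \widehat{b}_j\big)_j\big)
    \oslash \mathtt{Reduce}\big(\big(\binom{n}{j}\big)_j\big)\)
\EndFunction
\Statex
\Function{\(\mathtt{Reduce}\)}{$c$}
  \For{\(\ell = 0, \ldots, L - 1\)}
    \State \(m = \lfloor n/2^\ell\rfloor\)
    \For{\(i = 0, \ldots, \lfloor m/2\rfloor\)}
      \State \(\lambda = 1\) if \(2i + 1 = m\), and \(\lambda = 1/2\) otherwise
      \State \(c_i' = c_{2i} \oplus \left[(c_{2i - 1} \oslash 2\tau_\ell) \oplus
        (c_{2i + 1} \otimes \lambda\tau_\ell)\right]\)
    \EndFor
    \State \(c = c'\)
  \EndFor
  \State \Return \(c_0\)
\EndFunction
\end{algorithmic}
\end{algorithm}

In exact arithmetic a round satisfies
\(\sum c_i' \tau_\ell^{2i} = \sum c_i \tau_\ell^i\), so the algorithm returns
\(p(s)\). Each call to \(\mathtt{Reduce}\) eliminates \(n\) entries, at a cost of
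at most four operations each. The total cost is at most \(9n + \bigO{\log n}\).

Let \(m_\ell = \lfloor n/2^\ell\rfloor\). For \(0 \leq i \leq m_\ell\), let
\(N_i^\ell\) be the hat function on \(\{0, \ldots, n\}\) that is \(1\) at
\(2^\ell i\), zero at the other multiples of \(2^\ell\), linear between
consecutive multiples, and constant after the last one. These functions sum to
one and satisfy
\(N_i^{\ell + 1} = N_{2i}^\ell + \frac{1}{2} N_{2i - 1}^\ell +
\lambda N_{2i + 1}^\ell\). By induction, the exact entries at the start of round
\(\ell\) are
\begin{equation}\label{entries}
c_i^{[\ell]} = \sum_j N_i^\ell(j)\, c_j^{[0]} \sigma^{j - 2^\ell i}.
\end{equation}
In the numerator, this entry has weight
\(w_i^{[\ell]} = \langle w, N_i^\ell\rangle\). In the denominator it has weight
\(-pB_i^{[\ell]}\), where the numbers
\(B_i^{[\ell]} = \sum_j N_i^\ell(j) B_{j, n}(s)\) are nonnegative and sum to one.
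Put
\[
V_q = \Big(\sum_{\ell = 0}^{L - 1} \|w^{[\ell]}\|_q^q\Big)^{1/q}.
\]

\begin{theorem}\label{thm:fold}
The folding algorithm satisfies
\begin{equation}
W_{\Fold} \lesssim V_1 + L|p| + |p'|, \qquad
R_{\Fold} \lesssim V_2 + \sqrt{L}\,|p| + |p'|.
\end{equation}
\end{theorem}

\begin{proof}
\textit{The weights.} Each new entry takes at most four nodes. In the
numerator, each has absolute weight at most
\(|w_{2i - 1}^{[\ell]}| + |w_{2i}^{[\ell]}| + |w_{2i + 1}^{[\ell]}|\). So the
weights in the numerator, including those of the \(b_j\), have \(q\)-norm
\(\lesssim V_q\). Likewise, the absolute weights in one round of the denominator
total \(\lesssim |p|\). The nodes \(\widehat{s}\) and \(\widehat{r}\) and the last
quotient have weights \(sp'\), \(-rsp'\) and \(p\).

It remains to treat the \(\tau_\ell\). Suppose that \(\tau_\ell\) is multiplied
by \(1 + \delta\) in round \(\ell\) only. The effects on the two halves of a
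shared entry cancel to first order. So the output changes to first order by
\(\delta\xi_\ell\), where
\(\xi_\ell = w_{m_\ell}^{[\ell]} - pB_{m_\ell}^{[\ell]}\) if \(m_\ell\) is odd and
\(\xi_\ell = 0\) otherwise. The node \(\tau_i\) therefore has weight
\(\sum_{\ell \geq i} 2^{\ell - i}\xi_\ell\). For \(i = 0\) this must equal
\(\sigma\, dp/d\sigma = rsp'\). Hence
\begin{equation}
\omega_{\tau_i} = 2^{-i} rsp' - \sum_{\ell < i} 2^{\ell - i}\xi_\ell.
\end{equation}
These weights have \(q\)-norm at most
\(2|p'| + \|\xi\|_q \leq 2|p'| + V_q + L^{1/q}|p|\). Taking \(q = 1\) proves the
bound on \(W_{\Fold}\).

\medskip\noindent\textit{The numerator.} We apply Theorem~\ref{thm:tree} to
the inputs, \(\widehat{r}\), the \(\tau_\ell\) and the nodes of the numerator. No
node is used twice by linear nodes, and the functions
\(1, s, \sigma, \sigma^2, \sigma^4, \ldots\) are independent.
By~\eqref{entries}, every other nonlinear node is a constant multiple of
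\[
\sum_j N(j) \binom{n}{j} b_j \sigma^{j - I}.
\]
Here either \(N = N_I^0\), for the input \(b_I\), or \(I = 2^{\ell + 1}i\) and
\(N = N_{2i \pm 1}^\ell\). Different values of \(I\) involve disjoint sets of
monomials. For fixed \(I\), the hats have distinct centers \(I\) and
\(I \pm 2^\ell\). In a linear relation among them, choose a hat of the largest
level \(\ell\) that occurs. All the others vanish at its center, so its
coefficient is zero, a contradiction. Thus Theorem~\ref{thm:tree} applies, and
this part of \(\Err\) has \(L^2\) norm \(\lesssim V_2 + \sqrt{L}|p| + |p'|\).

\medskip\noindent\textit{The denominator.} Let \(D_\ell\) be the contribution
to \(\Err\) of round \(\ell\) of the denominator, so that
\(|D_\ell| \lesssim |p|\). Let \(T_\ell\) consist of
\(\widehat{s}, \widehat{r}, \tau_0, \ldots, \tau_\ell\) and the earlier rounds of
the denominator. Apart from \(s\) and \(r\), which have a pole at
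\(\sigma = -1\), its exact values are Laurent polynomials in \(\sigma\) with
exponents in \((-2^\ell, 2^\ell]\).

Call round \(\ell\) \emph{ordinary} if \(\ell \geq 1\) and \(n\) is not an odd
multiple of \(2^\ell\). All but at most two rounds are ordinary. In an ordinary
round,~\eqref{entries} shows that each quotient has only negative exponents and
contains \(\sigma^{-2^\ell}\), while each product contains
\(\sigma^{2^\ell + 1}\). So the one or two terms in any one bracket of
\(\mathtt{Reduce}\) are successively fresh over \(T_\ell\). This has two
consequences.
\begin{enumerate}
\item[(i)] The variable \(Z\) of the bracket, and each error made inside it, is
  independent of \(T_\ell\) and has a symmetric distribution.
\item[(ii)] Given \(T_\ell\), the variable \(Z\) of the new entry is symmetric.
  To see this, let \(g\) be that entry's value of \(g_v\). All terms are
  positive, so \(g_v \leq g\) inside the bracket. Shifting one of the fresh
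  variables by \(2g\) therefore shifts \(Z\) by \(2g\). A distribution on
  \(g\mathbf{Z}/H\mathbf{Z}\) that is invariant under this shift is symmetric.
\end{enumerate}
Suppose that rounds \(\ell - 1\) and \(\ell\) are both ordinary, and condition on
\(T_{\ell - 1}\). By (i) and (ii), the operands of each outer addition in round
\(\ell\) are independent and symmetric, so its error has mean zero. So do the
errors inside the brackets. Thus \(D_\ell\) is orthogonal to
\(D_0, \ldots, D_{\ell - 2}\), except for at most four values of \(\ell\). It
follows that \(\E(\sum D_\ell)^2 \lesssim Lp^2\). The last quotient contributes
at most \(|p|\), and the triangle inequality completes the proof.
\end{proof}

We can now compare the three methods.

\begin{theorem}\label{thm:main}
For every \(n \geq 2\), \(b \in \mathbf{R}^{n + 1}\) and
\(s \in [\eta, 1 - \eta]\),
\begin{equation}
W_{\Fold} \lesssim W_{\VS} \lesssim W_{\dC}, \qquad
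R_{\Fold} \lesssim \min(R_{\dC}, R_{\VS}).
\end{equation}
\end{theorem}

\begin{proof}
The inequality \(W_{\VS} \lesssim W_{\dC}\) follows from~\eqref{cut} and
Theorems~\ref{thm:dc} and~\ref{thm:vs}.

Fix \(\ell < L\) and let \(h = 2^\ell \leq n\). For \(1 \leq i \leq m_\ell\), let
\(\overline{S}_i\) be the average of \(S_j\) over \((i - 1)h < j \leq ih\). Put
\(\overline{S}_0 = p\) and \(\overline{S}_{m_\ell + 1} = 0\). Summation by parts
gives \(w_i^{[\ell]} = \overline{S}_i - \overline{S}_{i + 1}\). Hence, for
\(q = 1, 2\),
\begin{equation}
\|w^{[\ell]}\|_q \leq |p| + 2h^{-1/q}\|S\|_q, \qquad
V_q \leq L^{1/q}|p| + 4\|S\|_q.
\end{equation}
With~\eqref{cut} and Theorems~\ref{thm:vs} and~\ref{thm:fold}, this gives both
comparisons of folding with VS.

For the remaining comparison, take \(y = \sum_i w_i^{[\ell]} N_i^\ell\). The
hats sum to one, and each is supported on fewer than \(2h\) points. Thus
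\[
\langle w, y\rangle = \|w^{[\ell]}\|_2^2, \qquad
\|y\|_2^2 \leq 2h\|w^{[\ell]}\|_2^2, \qquad
\|\Delta y\|_2^2 \leq \frac{4}{h}\|w^{[\ell]}\|_2^2.
\]
So~\eqref{dual} yields
\begin{equation}
\|w^{[\ell]}\|_2^2 \leq \left(\frac{8h}{n} + \frac{64}{h}\right)\Lambda_2^2.
\end{equation}
Summing the two geometric series gives \(V_2 \leq 12\Lambda_2\). Finally,
\(\|w^{(k)}\|_2^2 \geq p^2/(k + 1)\), so \(Lp^2 \lesssim \Lambda_2^2\). By
Theorems~\ref{thm:fold} and~\ref{thm:dc},
\(R_{\Fold} \lesssim \Lambda_2 + |p'| \lesssim R_{\dC}\).
\end{proof}

\section{Implications}\label{sec:implications}

We first check the table in the introduction. Since
\(\|w^{[\ell]}\|_2 \leq \|w^{[\ell]}\|_1 \leq \widetilde{p}\),
Theorem~\ref{thm:fold} gives, for every polynomial,
\begin{equation}
W_{\Fold} \lesssim \widetilde{p}\log n + |p'|, \qquad
R_{\Fold} \lesssim \widetilde{p}\sqrt{\log n} + |p'|.
\end{equation}
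For the coefficients in the table, \(1 \leq p = \widetilde{p} \leq 2\),
\(|p'| \leq 1\), \(0 \leq S_j \leq 2\) and \(w_j^{(k)} \asymp B_{j, k}(s)\). So
\(\Lambda_1 \asymp n\), and the standard estimate
\(\sum_j B_{j, k}(s)^2 \asymp (k + 1)^{-1/2}\) gives
\(\Lambda_2 \asymp n^{1/4}\). All the entries follow. In particular, the de
Casteljau algorithm has a real advantage over VS here: its root mean square
error is smaller by a factor of order \(n^{3/4}\). For \(s < 1/2\) that advantage
is lost to the single rounding error in \(1 \ominus s\).

The comparison can also go the other way. Choose \(b\) so that
\(w = (1, -1, 0, \ldots, 0)\). Then \(p = 0\), \(|p'| \asymp 1\),
\(\|S\|_q = 1\) and \(w^{(k)} = (k/n)(1, -1, 0, \ldots, 0)\). Hence
\begin{equation}
W_{\VS} \asymp R_{\VS} \asymp 1, \qquad W_{\dC} \asymp n, \qquad
R_{\dC} \asymp \sqrt{n}.
\end{equation}

Next consider \(p(s) = b_0(r - \kappa s)^n\), with any \(\kappa > 0\), at a point
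where \(|r - \kappa s| \leq (r + \kappa s)/2\). This covers Hermes's family near
its roots, including the test polynomial \((s - 1/2)^{20}\). Here
\begin{equation}
\|w^{(k)}\|_1 = |b_0| |r - \kappa s|^{n - k} (r + \kappa s)^k
  \leq 2^{k - n}\widetilde{p}.
\end{equation}
So \(\widetilde{p}/2 \leq \|S\|_1 \leq \Lambda_1 \leq 2\widetilde{p}\), and
\(W_{\dC} \asymp W_{\VS} \asymp \widetilde{p}\). On neighborhoods of these inputs
the two methods are equally accurate up to a constant, and neither has the
factor \(n\) in~\eqref{a-priori}.

A related effect occurs at every root of high multiplicity, in keeping with
Kahan's theme (\cite{Kah72}). Note that \(\|w\|_2\) is the order of the root
mean square error caused by rounding the coefficients alone.

\begin{theorem}
If \(p\) has a root of multiplicity \(m \geq 2\) at
\(s \in [\eta, 1 - \eta]\), then
\begin{equation}
\|w\|_2 \lesssim R_A \lesssim \frac{n}{m}\|w\|_2
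\qquad \text{for } A = \dC \text{ and } A = \VS.
\end{equation}
\end{theorem}

\begin{proof}
Since \(p = p' = 0\), we have \(R_{\dC} \asymp \Lambda_2 \geq \|w\|_2\) and
\(R_{\VS} \asymp \|S\|_2 \geq \|w\|_2/2\). The polynomial
\(\sum_j w_j z^j = (r + sz)^n p\big(sz/(r + sz)\big)\) has an \(m\)-fold zero at
\(z = 1\). Hence \(\langle w, q_d\rangle = 0\) for \(d < m\), and~\eqref{eigen}
gives \(\Lambda_2 \leq (n/m)\|w\|_2\). For VS, choose \(y\) with
\(y_j - y_{j - 1} = S_j\). Summation by parts and the first part
of~\eqref{dual} give
\[
\|S\|_2^2 = \langle w, y\rangle \leq
\|w\|_2 \Big(\sum_{d \geq m} \langle y, q_d\rangle^2\Big)^{1/2}
\leq \frac{n}{m}\|w\|_2\|S\|_2. \qedhere
\]
\end{proof}

In the measures \(W\) and \(R\), then, the quadratic cost of the de Casteljau
algorithm buys at most a constant factor over folding. We have not optimized the
constants or estimated how much precision a given degree needs before these
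limits are reached. An implementation of folding for large degree would also
have to guard against overflow and underflow in \(\tau_\ell\).

\appendix

\section{Proof Details}\label{sec:details}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
In all three algorithms, each \(f_v\) is a nonconstant element of
\(\mathbf{Z}[1/2][b, s, 1/s, 1/r]\). So the inputs at which some \(|f_v|\) is zero
or a power of two form a closed null set, which includes \(s = 1/2\). Cover its
complement by countably many closed boxes with disjoint interiors, and fix one
of them, \(U\). The \(g_v\) are constant on \(U\). Choose a power of two
\(H \geq 2\max g_v\), and let \(X\) be uniform on \(U\).

Put \(\theta_v = f_v(X)/\mach \bmod H\). Let \(\Gamma\) be the lattice of
integer vectors \(k\) for which \(\sum k_v f_v\) is constant, and let
\[
G = \Big\{\theta : \sum_v k_v\theta_v \equiv 0 \bmod H
  \text{ for all } k \in \Gamma\Big\}.
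\]
Evaluation at \(b = 0\), \(s = 1/2\) shows that these constants are dyadic. As
\(\Gamma\) is finitely generated, \(\theta \in G\) for all large \(P\). If
\(k \notin \Gamma\), then \(\sum k_v f_v(X)\) has a density, because the gradient
of a nonconstant rational function vanishes only on a null set. By the
Riemann--Lebesgue lemma,
\[
\E\Big[\varphi(X)\exp\Big(2\pi i\sum_v k_v\theta_v/H\Big)\Big] \to 0
\]
for every continuous \(\varphi\). Hence \((X, \theta)\) converges in
distribution to \((X, \Theta)\), where \(\Theta\) is Haar distributed on \(G\) and
independent of \(X\).

At finite precision, let \(\mach Y_v\) and \(\mach Z_v\) be the values of node
\(v\) before and after rounding, and put \(d_v = Z_v - f_v/\mach\). For large
\(P\),
\begin{equation}\label{recursion}
Y_v \equiv \theta_v + \Phi_v \pmod{H}, \qquad \eps_v = \psi_{g_v}(Y_v), \qquad
d_v = \Phi_v + \eps_v.
\end{equation}
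Here \(\Phi_v = 0\) for an input. For a sum or difference, a product and a
quotient of operands \(i, j\), it is respectively
\[
d_i \pm d_j, \qquad f_i d_j + f_j d_i + \mach d_i d_j, \qquad
\frac{d_i - (f_i/f_j) d_j}{f_j + \mach d_j},
\]
times any exact scaling, with \(d = 0\) for a constant. We may
regard~\eqref{recursion} as defining bounded functions of independent variables
\(x \in U\), \(\theta \in G\) and small \(\mach > 0\).

We claim that almost every \((x, \theta)\) has a neighborhood on which, for all
small \(\mach > 0\), these functions agree with functions that are real analytic
up to and including \(\mach = 0\). Suppose that this holds for the nodes before
\(v\). Then it holds for a local real lift of \(Y_v\). The difference between
\(Y_v\) and a given tie is either identically zero or has the form
\(\mach^a A(x, \theta, \mach)\), with \(a \geq 0\), \(A\) analytic and
\(A(\cdot, \cdot, 0) \not\equiv 0\). The zero set of \(A(\cdot, \cdot, 0)\) is
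null, and away from it the sign of the difference is locally constant for small
\(\mach\). The rounding decision is then locally constant, which proves the
claim.

So \((Y_v, Z_v, \eps_v)_v\), with \(Y_v\) and \(Z_v\) taken modulo \(H\), converges
locally uniformly as \(\mach \to 0\) on an open set of full measure. Evaluate the
limit at \((x, \Theta)\) to define the variables in the theorem. By the
continuous mapping theorem, the variables at finite precision converge to these
in distribution, jointly with \(X\).

The identities for linear nodes in (a) hold at finite precision between
variables with finitely many values, so they persist. The rest of (a) follows
from the continuity of \(\psi\) away from ties. Part (c) is the limit of the
identity \(\widehat{r} + \widehat{s} = 1 + \mach\eps_r\), multiplied by the
computed value of node \(i\) and divided by \(\mach\).

If \(v\) is fresh over \(T\), no vector in \(\Gamma\) supported on
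\(T \cup \{v\}\) has \(k_v \neq 0\). So \(\Theta_v\) is uniform and independent of
\((\Theta_i)_{i \in T}\). By~\eqref{recursion}, the latter determines both
\(Y_v - \Theta_v\) and all the variables of \(T\). This proves (b).

Finally,~\eqref{first-order} shows that \((X, e_A(X))\) converges in
distribution to \((X, \Err_X)\). This gives (d) on \(Q \cap U\). Since \(e_A\) is
bounded on \(Q\) uniformly for large \(P\), we can sum, or take the supremum,
over the boxes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Each nonlinear node is fresh over the earlier nodes of \(T\). So the variables
\(\eps_v\) and \(Z_v\) of the nonlinear nodes are all mutually independent, with
\(\eps_v\) uniform on \([-g_v/2, g_v/2]\) and \(Z_v\) uniform on
\(g_v\mathbf{Z}/H\mathbf{Z}\).

Call a variable \emph{flat} if it is uniform on \(a\mathbf{Z}/H\mathbf{Z}\) for
some power of two \(a \leq H\). Integer combinations of independent flat
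variables are flat. If \(Y\) is flat, then \(\E\psi_g(Y) = 0\) by symmetry.
Moreover, \([Y]_g\) is flat given \(\psi_g(Y)\). Indeed, if \(a \geq g\) there is
no rounding. If \(a < g\), the result is uniform on the multiples of \(2g\) after
a tie, and on the multiples of \(g\) otherwise.

By induction, given the errors made so far, the \(Z_i\) not yet used by a linear
node are independent and flat. Therefore the \(\eps_v\) are martingale
differences, and \(\E\,\Err_T^2 = \sum a_v^2\E\eps_v^2\). The first claim follows
from \(|f_v| < g_v \leq 2|f_v|\). The errors at linear nodes are functions of
the \(Z_v\) of the nonlinear nodes. So they have mean zero and are independent of
the errors at nonlinear nodes, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Write~\eqref{flows} as \(w^{(k - 1)} = A_k w^{(k)}\). Then
\[
(A_k y)_j = \frac{k - j}{k} y_j + \frac{j + 1}{k} y_{j + 1}, \qquad
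(A_k^T y)_j = \frac{k - j}{k} y_j + \frac{j}{k} y_{j - 1}.
\]
Both maps preserve the polynomials in \(j\) of degree at most \(d\). They
multiply the coefficient of \(j^d\) by \((k + d + 1)/k\) and \((k - d)/k\)
respectively. Hence \(A_k\) maps the orthonormal polynomial of degree \(d\) on
\(\{0, \ldots, k\}\) to \(\lambda_{d, k}\) times the one on
\(\{0, \ldots, k - 1\}\), or to zero if \(d = k\), where
\begin{equation}\label{singular}
\lambda_{d, k}^2 = \frac{k(k + 1) - d(d + 1)}{k^2} \geq 1 - \frac{d^2}{k^2}.
\end{equation}
This gives the expansion of \(\Lambda_2^2\), with
\(K_d = \sum_{k = d}^n \pi_k\) and
\(\pi_k = \prod_{i = k + 1}^n \lambda_{d, i}^2\).

For \(d \geq 1\),~\eqref{singular} gives
\(d(d + 1)\pi_k/k = (k + 1)\pi_k - k\pi_{k - 1}\), with \(\pi_{d - 1} = 0\).
Summing over \(k\),
\[
K_d \leq n\sum_{k = d}^n \frac{\pi_k}{k} = \frac{n(n + 1)}{d(d + 1)}
  \leq \frac{n^2}{d^2}.
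\]
In the other direction, let \(N = \min(n/2, n^2/(8d^2))\), with \(N = n/2\) if
\(d = 0\). If \(0 \leq n - k \leq N\), then \(k \geq d\) and
\(\pi_k \geq 1 - 4(n - k)d^2/n^2 \geq 1/2\). There are at least \(N\) such \(k\),
so \(K_d \geq N/2\). This proves~\eqref{eigen}.

Finally,~\eqref{singular} and direct expansion give
\[
\sum_d \frac{d(d + 1)}{n^2}\langle y, q_d\rangle^2
= \frac{n + 1}{n}\|y\|_2^2 - \|A_n y\|_2^2
= \sum_{j = 0}^{n - 1} \frac{(j + 1)(n - j)}{n^2}(\Delta y_j)^2
\leq \|\Delta y\|_2^2.
\]
This is the first part of~\eqref{dual}. The second follows from it,
from~\eqref{eigen}, and from the Cauchy--Schwarz inequality
\(\langle w, y\rangle^2 \leq \Lambda_2^2\sum_d \langle y, q_d\rangle^2/K_d\).
\end{proof}

\section{VS Algorithm}\label{sec:vs}

We use the version of the method of \cite{SV86} that is analyzed in
\cite{Her18}.

\begin{algorithm}[H]
\caption{\textit{The VS algorithm.}}
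\begin{algorithmic}
\Function{\(\VS\)}{$\widehat{b}, \widehat{s}$}
  \State \(\widehat{r} = 1 \ominus \widehat{s}\)
  \If{\(\widehat{s} \geq 1/2\)}
    \State exchange \(\widehat{r}\) with \(\widehat{s}\), and reverse
      \(\widehat{b}\)
  \EndIf
  \State \(\widehat{\sigma} = \widehat{s} \oslash \widehat{r}\), \quad
    \(\widehat{p}_n = \widehat{b}_n\), \quad \(\widehat{m}_1 = \widehat{r}\)
  \State \(\widehat{p}_k = \big(\widehat{\sigma} \otimes
    \widehat{p}_{k + 1}\big) \oplus
    \big(\binom{n}{k} \otimes \widehat{b}_k\big)\) for \(k = n - 1, \ldots, 0\)
  \State \(\widehat{m}_k = \widehat{m}_{k - 1} \otimes \widehat{r}\) for
    \(k = 2, \ldots, n\)
  \State \Return \(\widehat{m}_n \otimes \widehat{p}_0\)
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:vs}]
Consider the branch \(s < 1/2\). The nonlinear nodes and their weights are
\[
\begin{array}{c|cccccc}
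f_v & s & \sigma & r^2, \ldots, r^n & b_j & \sigma p_j \ (1 \leq j \leq n) & p
\\ \hline
\omega_v & sp' & nsp + rsp' & p & w_j & S_j & p
\end{array}
\]
where we have used~\eqref{moment}. The functions
\(1, s, r^2, \ldots, r^n, \sigma\) are independent. The other nodes in the table
are linear forms in \(b\). The coefficients of \(b_n\) in \(b_n\), in
\(\sigma p_n, \ldots, \sigma p_1\) and in \(p\) are
\(1, \sigma, \ldots, \sigma^n, s^n\), which are independent. So a linear relation
could involve only \(b_0, \ldots, b_{n - 1}\), and must be trivial. No node is
used twice by linear nodes. Thus Theorem~\ref{thm:tree} applies to the whole
algorithm.

The linear nodes have weights \(w_j\), \(S_j\) and \(r(np - sp')\). Since
\(\|w\|_q \leq 2\|S\|_q\), the \(q\)-norm of all the weights is
\(\lesssim \|S\|_q + |p'| + n|p|\). The nonlinear nodes alone give the reverse
inequality, because the first two columns of the table control both \(|p'|\) and
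\(n|p|\). Taking \(q = 2\) gives the law for \(R_{\VS}\). Taking \(q = 1\), and
absorbing \(|p'|\) by~\eqref{cut}, gives the law for \(W_{\VS}\).

In the other branch, the independence argument holds with \(r\) and \(s\)
exchanged and \(b\) reversed. The quotient has weight \(nrp - rsp'\), and the
Horner products have weights \(p - S_j\) for \(1 \leq j \leq n\). Their
\(q\)-norm differs from \(\|S\|_q\) by at most \((n + 1)|p|\), so the same
estimates hold.
\end{proof}

\end{document}
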